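# On the Relative Speed of Single and Multiple Imputation in Stochastic EM Algorithms

Claude

*Autonomous unpublished manuscript*

## Summary

We ask whether the convergence of a stochastic EM chain with one number of imputations controls its convergence with another. We answer this for the exact algorithm when the complete-data loglikelihood is quadratic with a fixed Hessian, as in probit regression. The relaxation time with fewer imputations is bounded by a polynomial in the relaxation time with more, uniformly over data sets and sample sizes. Extra imputations therefore never create geometric ergodicity. They can destroy it: for every $j$ there is a two-parameter model whose chain is geometrically ergodic exactly when at most $j$ imputations are used. With one parameter, or with bounded missing information, the polynomial bound holds in both directions.

**Keywords:** stochastic EM, Monte Carlo EM, geometric ergodicity, spectral gap, comparison of Markov chains

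## 1 Introduction

The EM algorithm of Dempster, Laird and Rubin (1977) computes maximum likelihood (ML) estimates from incomplete data. Replacing its E-step by one simulated completion of the data gives the Stochastic EM algorithm (Celeux and Diebolt 1985). Using $m$ completions gives the Monte Carlo EM algorithm (Wei and Tanner 1990). For fixed $m$ the iterates form a Markov chain. Wang and Robins (1998) and Nielsen (2000) develop its large-sample theory, and Nielsen gives sufficient conditions for ergodicity. Chan and Ledolter (1995) and Fort and Moulines (2003) obtain convergence by letting $m$ grow; see Neath (2013) for a review.

The work closest to ours is Ip (2002), who approximates the chain by a stochastic difference equation. He shows that in large samples a contraction condition on the EM map, with a growth condition on the noise, makes this equation geometrically ergodic for every $m$. A common sufficient condition does not, however, say how the chains are related. If the chain with ten imputations converges quickly, must the chain with one? Can the chain with one converge geometrically when the chain with ten does not?

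This paper shows that both answers are yes for a class of latent normal models. We treat the exact chains, and the comparison requires neither a large sample nor stability of EM. The number of imputations turns out to act in opposite directions on two properties. Increasing it preserves ergodicity, while decreasing it preserves geometric ergodicity.

Related comparisons are known for the number of simulations in pseudo-marginal algorithms (Andrieu and Vihola 2016; Bornn, Pillai, Smith and Woodard 2017) and for the scan order of a Gibbs sampler (Chlebicka, Łatuszyński and Miasojedow 2023). In those problems the chains share a target distribution. Here the stationary distributions change with $m$ and may even be mutually singular.

## 2 Stochastic EM with a Quadratic Complete-Data Loglikelihood

Let $y$ be the observed data, $z$ the latent data, and $\theta\in\mathbb R^k$ the parameter. Assume that $\log p(y,z\mid\theta)$ is quadratic in $\theta$, with a negative definite Hessian that does not depend on $z$. After a linear change of parameter the Hessian is $-I$. Writing $s=s(z)$ for the complete-data ML estimate, we have $p(y,z\mid\theta)=p(y,z\mid s)e^{-|\theta-s|^2/2}$.

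Let $g$ be the image of the measure $p(y,z\mid s(z))\,dz$ under $z\mapsto s(z)$. The observed likelihood and the distribution of an imputed $s$ are

$$
L(\theta)=\int e^{-|\theta-s|^2/2}g(ds),\qquad \mu_\theta(ds)=\frac{e^{-|\theta-s|^2/2}}{L(\theta)}\,g(ds). \tag{1}
$$

We assume throughout that $L$ is positive and bounded. With $m$ imputations, the algorithm draws $s_1,\dots,s_m$ independently from $\mu_{\theta_t}$, and its M-step sets $\theta_{t+1}=\bar s$, their mean. Multiplying $g$ by a constant does not change the algorithm. The EM map $M(\theta)=\theta+\nabla\log L(\theta)$ is the mean of $\mu_\theta$. Its Jacobian $\nabla M(\theta)$ is the covariance of $\mu_\theta$, that is, the missing information relative to the complete information.

The class contains probit regression, and normal regression with known variance and censored or grouped responses. In these models $L$ is log-concave (Prékopa 1973), so $\nabla M\preceq I$. It contains the mixture $\frac12N(\theta,I)+\frac12N(-\theta,I)$, where $\nabla M$ is bounded by the sample second-moment matrix. Moreover, every finite nonzero measure $g$ occurs, up to a constant: take $z$ with law proportional to $g$, let $y\mid z\sim N(\theta-z,I)$, and observe $y=0$.

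Let $g_m$ be the image of $\exp(-\frac12\sum_i|s_i-\bar s|^2)\prod_{i=1}^m g(ds_i)$ under averaging. The analysis of variance identity gives the following formulas for $L^m$ and the transition kernel:

$$
L(\theta)^m=\int e^{-m|\theta-x|^2/2}g_m(dx),\qquad K_m(\theta,dx)=\frac{e^{-m|\theta-x|^2/2}}{L(\theta)^m}\,g_m(dx). \tag{2}
$$

Put $\Psi_m=L^mg_m$ and $Z_m=\Psi_m(\mathbb R^k)$. The measure

$$
\Psi_m(dx)K_m(x,dx')=e^{-m|x-x'|^2/2}g_m(dx)g_m(dx') \tag{3}
$$

is symmetric, so $K_m$ is reversible with respect to $\Psi_m$. This is the calculation that Peretto (1984) uses for networks with parallel updating. Since the Gaussian kernel is positive definite, $K_m$ is a positive self-adjoint contraction on $L^2(\Psi_m)$.

Define

$$
Df(x)=\int\{f(x)-f(x')\}^2K_m(x,dx'),\qquad V(f)=\int f^2d\Psi_m,\qquad W(f)=\int Df\,d\Psi_m .
$$

When $Z_m<\infty$, the *relaxation time* $\tau_m$ is the least $\tau\ge1$ such that

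$$
\inf_{\lambda\in\mathbb R} V(f-\lambda)\le \tfrac12\tau W(f)\qquad\text{for all } f\in L^2(\Psi_m). \tag{4}
$$

If there is no such $\tau$, or if $Z_m=\infty$, we set $\tau_m=\infty$. When $\tau_m$ is finite, $K_m$ has norm $1-1/\tau_m$ on functions of mean zero.

The chain is *ergodic* if it converges in total variation to one stationary distribution from every starting point. It is *geometrically ergodic* if the distance after $t$ steps is at most $C(\theta_0)\lambda^t$ for some $\lambda<1$. An irreducible, reversible, geometrically ergodic chain has a spectral gap (Roberts and Rosenthal 1997; Roberts and Tweedie 2001). The converse in our setting is (7) below. Thus geometric ergodicity is equivalent to $\tau_m<\infty$.

## 3 Ergodic results

Ordinary ergodicity is settled by a direct calculation.

**Theorem 1.** *The chain with $m$ imputations is ergodic if and only if $Z_m<\infty$, and this holds if and only if $\int L(\theta)^{2m}d\theta<\infty$.*

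**Proof.** Each $K_m(\theta,\cdot)$ is equivalent to $\Psi_m$. Hence the chain is irreducible and aperiodic, and it converges from every starting point if $Z_m<\infty$ (Tierney 1994, Theorem 1 and Corollary 1). Conversely, an irreducible chain with a stationary distribution has only one $\sigma$-finite invariant measure up to scale (Meyn and Tweedie 1993, Chapter 10). Ergodicity therefore implies $Z_m<\infty$.

Let $\phi_v$ be the $N(0,vI)$ density. By (2) and (3), $\int L^{2m}$ and $Z_m$ are constant multiples of $\|\phi_{1/m}*g_m\|_2^2$ and $\|\phi_{1/(2m)}*g_m\|_2^2$, respectively. Convolution with $\phi_{1/(2m)}$ does not increase the $L^2$ norm, so $Z_m<\infty$ implies $\int L^{2m}<\infty$. In the other direction,

$$
\int L^{2m}=(\pi/m)^{k/2}\iint e^{-m|x-x'|^2/4}g_m(dx)g_m(dx')\ge(\pi/m)^{k/2}Z_m.\qquad\Box
$$

Since $L$ is bounded, increasing $m$ preserves ergodicity. Any threshold is possible. If $z\sim N(\theta,I)$, $P(y=1\mid z)=(1+|z|)^{-\alpha}$ with $\alpha>0$, and $y=1$ is observed, then $L(\theta)$ is of order $(1+|\theta|)^{-\alpha}$. The chain is then ergodic exactly when $2m\alpha>k$.

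Our main result shows that geometric ergodicity is inherited in the opposite direction.

**Theorem 2.** *Let $m$ and $n$ be two numbers of imputations. Suppose that at least one of the following holds:*

*(A1) $m\le n$;*

*(A2) $k=1$;*

*(A3) for some $\kappa>0$, $\nabla M(\theta)\preceq\kappa I$ for all $\theta$.*

*Then*

$$
\tau_m\le(2\tau_n)^\gamma,
$$

*where $\gamma$ depends only on $k,m,n$ and, under (A3), on $\kappa$.*

In particular, if any number of imputations gives a geometrically ergodic chain, then so does single imputation. The exponent does not depend on the data, the sample size, or the way in which the data are incomplete. For probit regression with $k$ fixed, for example, a relaxation time polynomial in the sample size for one value of $m$ implies the same for every other fixed value.

The exponent cannot always be one. For $g=\delta_\lambda+\delta_{-\lambda}$ on the line, $\tau_1=(1+e^{2\lambda^2})/2$. Taking $f$ to be the sign function in (4) gives $\tau_3\ge ce^{10\lambda^2/3}$ for an absolute constant $c>0$.

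The proof uses the path method (Diaconis and Stroock 1991; Diaconis and Saloff-Coste 1993). Since the two chains may live on disjoint sets, the main task is to construct paths for one from the spectral gap of the other. Short moves between regions of appreciable $g$-mass are available to both chains at polynomial cost. For long moves we use convexity: if distant mass attracts the mean of $n$ imputations, it also attracts the mean of some $m$ of them.

We need three lemmas. A *cube* is a member of the standard partition of $\mathbb R^k$ into half-open unit cubes. Positive constants $c,C$ depend only on $k$ and the numbers of imputations. Put $\nu_m=L^{-m}g_m$, so that $\Psi_m=L^{2m}\nu_m$.

**Lemma 1.** *For every cube $Q$ and $x\in Q$,*

$$
c\,g(Q)^m\le g_m(Q)\le CL(x)^m,\qquad \nu_m(Q)\le C. \tag{5}
$$

*For every $t\ge1$,*

$$
K_m^t(\theta,\cdot)\le CL(\theta)^{-m}g_m. \tag{6}
$$

*If $\tau_m<\infty$, then for every Borel set $A$,*

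$$
\Big|K_m^t(\theta,A)-\frac{\Psi_m(A)}{Z_m}\Big|\le CL(\theta)^{-m}\Psi_m(A)^{1/2}(1-1/\tau_m)^{t-1}. \tag{7}
$$

**Proof.** The first inequality in (5) follows by restricting all $s_i$ to $Q$ in the definition of $g_m$. The second follows by restricting the integral in (2) to $Q$, and it implies the third.

The $\Psi_m$-density of $K_m(\theta,\cdot)$ is $h_\theta(x)=L(\theta)^{-m}L(x)^{-m}e^{-m|\theta-x|^2/2}$. Summing over cubes,

$$
V(h_\theta)=L(\theta)^{-2m}\int e^{-m|\theta-x|^2}\nu_m(dx)\le CL(\theta)^{-2m}.
$$

The density after $t$ steps is $K_m^{t-1}h_\theta$, which gives (7). For $t\ge2$ its value at $x$ is $\int h_x\,K_m^{t-2}h_\theta\,d\Psi_m$. By the Cauchy–Schwarz inequality this is at most $CL(x)^{-m}L(\theta)^{-m}$. The same bound is immediate for $t=1$, and (6) follows. $\Box$

The next lemma controls a function on the set from which long moves are possible.

**Lemma 2.** *For $d>0$ and $0<q\le1$, let $U(d,q)=\{x:\mu_x(|s-x|>d)\ge q\}$. For all $f\in L^2(\Psi_m)$,*

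$$
\int_{U(d,q)}f^2d\Psi_m\le Cq^{-m}\{W(f)+e^{-d^2/(4k)}V(f)\}.
$$

**Proof.** For $x\in U(d,q)$, one of the $2k$ half-spaces $\{s:\pm(s-x)_i>d/\sqrt k\}$ has $\mu_x$-probability at least $q/(2k)$. If all $m$ draws fall in it, so does their mean. Hence

$$
\Big(\frac q{2k}\Big)^m\int_{U(d,q)}f^2d\Psi_m\le\iint_{|x-x'|>d/\sqrt k}f(x)^2\,\Psi_m(dx)K_m(x,dx').
$$

By (2),

$$
K_m(x,dx')\le e^{-|x-x'|^2/2}\nu_m(dx')\quad\text{on }\{x':L(x')\le L(x)\}. \tag{8}
$$

So by (5), the pairs with $L(x')\le L(x)$ contribute at most $Ce^{-d^2/(4k)}V(f)$. For the other pairs use $f(x)^2\le2\{f(x)-f(x')\}^2+2f(x')^2$. The first term contributes at most $2W(f)$. The second is bounded as before, after interchanging $x$ and $x'$ by (3). $\Box$

We now fix the parameters of the comparison. Let

$$
a=2k,\qquad b=an+6k+3,\qquad u=10(a+b).
$$

For a constant $\beta\ge4$ and an integer $T$, put

$$
r=\{4(a+b)\log T\}^{1/2},\qquad \rho=\beta r,\qquad U=U(\rho/2,T^{-u}).
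$$

We first take $\beta$ large and then take $T\ge T_0$. Both $\beta$ and $T_0$ depend only on $k,m,n$ and, under (A3), on $\kappa$. In particular we require $r\ge\sqrt k$.

Let $B_\theta$ be the ball of radius $T^3$ about $\theta$. Choose a cube $Q_*$ with $g(Q_*)\ge\frac12\sup_Qg(Q)$; the supremum is finite by (5). Summing (1) over cubes shows that $L\le Cg(Q_*)$ everywhere.

**Lemma 3.** *Assume (A1), or (A3), or $k=n=1$. Suppose that $\tau_n\le T$ and $\theta\notin U$, and scale $g$ so that $L(\theta)=1$. Put $S_0=\{\theta\}$. Then there are Borel sets $S_1,\dots,S_j\subset B_\theta$, with $1\le j\le T^2+1$, such that:*

*(i) for $1\le i\le j$, the set $S_i$ lies in a cube and $g_m(S_i)\ge T^{-mu}$;*

*(ii) for $1\le i\le j$, every point of $S_i$ is within $2\rho$ of every point of $S_{i-1}$;*

*(iii) $S_j=Q_*$, or $S_j$ is a cube with $g(S_j)\ge T^a$, or $S_j\subset U$.*

**Proof.** Suppose that no such sets exist. We shall show that the chain with $n$ imputations is confined for longer than (7) allows.

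Call a cube *admissible* if $g(Q)\ge T^{-b}$. By (5), admissible cubes satisfy (i). The cube $Q_*$ is admissible, since $1=L(\theta)\le Cg(Q_*)$. Call a cube *reachable* if it ends a sequence of at most $T^2$ admissible cubes, the first at distance at most $3r$ from $\theta$ and each later one at distance at most $3r$ from its predecessor.

Let $\Gamma$ be the union of $\{\theta\}$ and the reachable cubes, and let $\Delta=\{x:\operatorname{dist}(x,\Gamma)\le2r\}$. A cube $Q$ at distance at most $\rho$ from $\Delta$ lies in $B_\theta$. It can be appended to one of these sequences, or to $S_0$ alone, without violating (ii). By our supposition, every such cube satisfies

$$
Q\ne Q_*,\qquad g(Q)<T^a,\qquad g_m(Q\cap U)<T^{-mu}. \tag{9}
$$

Write $F_d(x)=\int_{|s-x|>d}e^{-|x-s|^2/2}g(ds)$. For $x\in\Delta$, (9) gives

$$
L(x)-F_\rho(x)\le CT^a,\qquad F_r(x)-F_\rho(x)\le CT^ae^{-r^2/4}=CT^{-b}. \tag{10}
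$$

Since $e^{-2r^2}=T^{-8(a+b)}$, the first bound shows that, for $x\in\Delta$ and $d\le\rho$,

$$
F_d(x)\ge e^{-2r^2}T^{-b}\quad\Longrightarrow\quad\mu_x(|s-x|>d)\ge T^{-u}. \tag{11}
$$

Let $G=\{x\in\Delta:F_\rho(x)\le T^{-b}\}$. Then $L\le CT^a$ on $G$. Also $\theta\in G$, by (11) and $\theta\notin U$.

Let $\Omega$ be the set of $n$-tuples whose entries lie in reachable cubes, are within $2r$ of one another, and have mean outside $G$. Such a mean $x$ lies in $\Delta$, so $F_\rho(x)>T^{-b}$. We claim that

$$
g^{\otimes n}(\Omega)\le T^{-b}. \tag{12}
$$

This is the only step that uses the three alternative hypotheses.

*Case (A1).* Take a tuple in $\Omega$ with mean $x$. For each $m$-element subset $J$ of $\{1,\dots,n\}$, let $x_J$ be the mean of the entries indexed by $J$. Then $x_J\in\Delta$, $|x_J-x|\le2r$, and $x$ is the average of the $x_J$. For every $s$, the average of $|x_J-s|^2$ is therefore at most $|x-s|^2+4r^2$. By Jensen's inequality,

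$$
\binom nm^{-1}\sum_Je^{-|x_J-s|^2/2}\ge e^{-2r^2}e^{-|x-s|^2/2}.
$$

Integrate against $g$ over $|s-x|>\rho$, where $|s-x_J|>\rho/2$. Some $J$ then has $F_{\rho/2}(x_J)\ge e^{-2r^2}T^{-b}$, and $x_J\in U$ by (11).

Fix $J$. By the definition of $g_m$, the possible values of the entries in $J$ have $g^{\otimes m}$-measure at most $e^{2mr^2}g_m(U\cap\Delta)$. Each remaining entry lies within $2r$ of one of these, in a ball of $g$-measure at most $Cr^kT^a$. Since $\Delta$ meets at most $CT^{3k}$ cubes, (9) gives

$$
g^{\otimes n}(\Omega)\le C(r^kT^a)^n\,T^{8m(a+b)+3k-mu}\le T^{-b}.
$$

*Case $k=n=1$.* Let $\Omega_+$ consist of those $x\in\Omega$ for which the half-line $s>x+\rho$ contributes more than $T^{-b}/2$ to $F_\rho(x)$. Take $m$ points of $\Omega_+$ in one reachable cube $Q$, with minimum $x_0$ and mean $x$. For $s>x_0+\rho$ we have $\rho/2<s-x\le s-x_0$. Thus $F_{\rho/2}(x)\ge T^{-b}/2$, and $x\in U$ by (11). Consequently

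$$
c\,g(\Omega_+\cap Q)^m\le g_m(U\cap Q)<T^{-mu}.
$$

The rest of $\Omega$ is treated by reflection. Summing over cubes gives $g(\Omega)\le CT^{3-u}\le T^{-b}$.

*Case (A3).* The cumulant generating function of $\mu_x$ has Hessian at most $\kappa I$ everywhere. The Chernoff bound, applied to each coordinate, gives for all $x$

$$
\mu_x(|s-M(x)|>\rho/8)\le2k\,e^{-\rho^2/(128k\kappa)}<T^{-u} \tag{13}
$$

when $\beta$ is large. If $x$ is the mean of a tuple in $\Omega$, then (11) with $d=\rho$ and (13) imply $|M(x)-x|\ge7\rho/8$.

Let $Q$ be the cube containing the first entry. Every $x'\in Q$ is within $3r$ of $x$, and $x\mapsto M(x)-x$ is $(\kappa+1)$-Lipschitz. For $\beta\ge24(\kappa+1)$ we obtain $|M(x')-x'|\ge3\rho/4$, so $x'\in U$ by (13). Thus the admissible cube $Q$ lies in $U$, contrary to (9). Hence $\Omega$ is empty, and (12) holds in all cases.

Now run the chain with $n$ imputations from $\theta_0=\theta$. Call a step from $x$ *regular* if all its draws lie in admissible cubes and within $r$ of $x$. Inadmissible cubes contribute at most $CT^{-b}$ to $L(x)$. For $x\in G$, (10) also gives $F_r(x)\le CT^{-b}$. A step from $x\in G$ is therefore irregular with probability at most $CT^{-b}/L(x)$. By (12), its draws form a tuple in $\Omega$ with probability at most $T^{-b}/L(x)^n$.

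By (6) and (5), the probability that $\theta_t\in G$ and one of these two events occurs at the next step is at most

$$
CT^{-b}\int_G(L^{n-1}+1)\,d\nu_n\le CT^{an+3k-b}=CT^{-3k-3}
$$

for $t\ge1$. The final bound also holds for $t=0$, since $L(\theta)=1$.

Draws in consecutive regular steps are within $3r$ of each other. So, up to time $T^2$ and as long as all steps are regular, the draws lie in reachable cubes. The chain can then leave $G$ only through a tuple in $\Omega$. Summing over $t$,

$$
K_n^{T^2}(\theta,G^c)\le CT^{-3k-1}. \tag{14}
$$

On the other hand,

$$
\Psi_n(G)=\int_GL^{2n}d\nu_n\le CT^{3k}\min\{g(Q_*),T^a\}^{2n}.
$$

By (9), $G$ is disjoint from $Q_*$, and by (5), $\Psi_n(Q_*)\ge c\,g(Q_*)^{2n}$. Hence $\Psi_n(G^c)/Z_n\ge cT^{-3k}$. Applying (7) to $G$ gives

$$
K_n^{T^2}(\theta,G^c)\ge cT^{-3k}-CT^{3k/2+an}(1-1/T)^{T^2-1}.
$$

For large $T$ this contradicts (14). $\Box$

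**Proof of Theorem 2.** We may assume $\tau_n<\infty$. It suffices to treat the cases in Lemma 3: under (A2), we first bound $\tau_1$ by (A1) and then use the case $k=n=1$. Set $T=\max(T_0,\lceil\tau_n\rceil)$.

Write $f_S$ for the $g_m$-average of $f$ over $S$, and let $f\in L^2(\Psi_m)$ satisfy $f_{Q_*}=0$. Fix $\theta\notin U$, scale $g$ so that $L(\theta)=1$, and take the sets in Lemma 3. Put $\Lambda=e^{2m\rho^2}T^{2mu}$, which is a fixed power of $T$. Jensen's inequality, with (2) and (3), gives

$$
\{f(\theta)-f_{S_1}\}^2\le\Lambda Df(\theta),\qquad (f_{S_i}-f_{S_{i+1}})^2\le\Lambda\int_{B_\theta}Df\,d\Psi_m\quad(1\le i<j).
$$

If $S_j=Q_*$, then $f_{S_j}=0$. In the other two cases of (iii) we use

$$
f_{S_j}^2\le C\,g_m(S_j)^{-2}\int_{S_j}f^2d\Psi_m,
$$

which follows from (5). Adding along the path and restoring the original scale of $g$, we obtain

$$
f(\theta)^2\le CT^4\Lambda Df(\theta)+\frac{C}{L(\theta)^{2m}}\int_{B_\theta}\big\{T^4\Lambda Df+T^{-2a}f^2+T^{2mu}1_Uf^2\big\}\,d\Psi_m .
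$$

Integrate over $\theta\notin U$ against $\Psi_m=L^{2m}\nu_m$. The likelihood factor cancels, and $\nu_m(B_x)\le CT^{3k}$ for every $x$. By Fubini's theorem, after adding $\int_Uf^2d\Psi_m$ to both sides,

$$
V(f)\le CT^{3k+4}\Lambda W(f)+CT^{-k}V(f)+CT^{3k+2mu}\int_Uf^2d\Psi_m .
$$

By Lemma 2 the last term is at most $CT^{3k+3mu}\{W(f)+e^{-\rho^2/(16k)}V(f)\}$. Since $u$ does not depend on $\beta$, we may choose $\beta$ so that $T^{3k+3mu}e^{-\rho^2/(16k)}\le T^{-1}$. For large $T_0$, the terms in $V(f)$ can then be moved to the left. This gives

$$
V(f)\le T^{\gamma_0}W(f)\qquad\text{whenever }f\in L^2(\Psi_m)\text{ and }f_{Q_*}=0, \tag{15}
$$

where $\gamma_0$ depends only on the quantities allowed in the theorem.

It remains to show that $Z_m<\infty$. Let $f_\epsilon(x)=e^{-\epsilon|x|}$ with $0<\epsilon\le1$. By (5) and the boundedness of $L$, $V(f_\epsilon)<\infty$. We have

$$
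|f_\epsilon(x)-f_\epsilon(x')|\le\epsilon|x-x'|e^{|x-x'|}f_\epsilon(x).
$$

By symmetry, $W(f_\epsilon)$ is at most twice the contribution of pairs with $L(x')\le L(x)$. Thus (8) gives $W(f_\epsilon)\le C\epsilon^2V(f_\epsilon)$. Applying (15) to $f_\epsilon1_{Q_*^c}$ yields

$$
V(f_\epsilon)\le\Psi_m(Q_*)+T^{\gamma_0}\{C\epsilon^2V(f_\epsilon)+2\Psi_m(Q_*)\}.
$$

Hence $V(f_\epsilon)$ stays bounded as $\epsilon\downarrow0$, and $Z_m<\infty$.

We can now apply (15) to $f-f_{Q_*}$ for any $f\in L^2(\Psi_m)$, obtaining $\tau_m\le2T^{\gamma_0}$. Since $2\tau_n\ge2$, this is at most $(2\tau_n)^\gamma$ for a suitable $\gamma$. $\Box$

## 4 Failure of the converse

By Theorem 2, the set of $m$ giving geometric ergodicity is empty, or consists of all positive integers, or has the form $\{1,\dots,j\}$. The first possibility occurs in the example after Theorem 1 when $2\alpha\le k$, and the second occurs when $g$ is a point mass. The third is excluded when $k=1$. The next theorem completes the classification.

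**Theorem 3.** *For every $k\ge2$ and $j\ge1$ there is a finite measure $g$ for which the chain is ergodic for all $m$, and is geometrically ergodic if and only if $m\le j$.*

In particular, a second imputation can destroy geometric ergodicity. The construction places small clusters of atoms farther and farther from the origin. From an average of $j$ atoms in a cluster, the chain is drawn away at once. From an average of $j+1$ distinct atoms, it usually moves to another such average. We use the following criterion.

**Lemma 4.** *Suppose that $Z_m<\infty$ and that, for every $d$, $g_m$-almost every point outside some bounded set belongs to $U(d,1/2)$. Then $\tau_m<\infty$.*

**Proof.** By Lemma 2 we can choose $d$ so that $\int_{U(d,1/2)}f^2d\Psi_m\le CW(f)+V(f)/2$. Let $S$ be a ball of positive $g_m$-measure containing almost all the remaining points. Subtract a constant from $f$ so that $f_S=0$. Since $L$ is bounded and the Gaussian factor in (3) is bounded below on $S\times S$, we have $\int_Sf^2d\Psi_m\le C_SW(f)$ for a finite $C_S$. Adding the two bounds proves (4). $\Box$

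**Proof of Theorem 3.** We take $k=2$; in higher dimensions the same measure can be placed on a coordinate plane. Let $\epsilon=1/\{4j(j+1)\}$ and $\sigma=1/j-\epsilon$.

The measure $g$ has an atom of mass one at the origin, and further atoms arranged in levels $i=1,2,\dots$. Given numbers $H_i$ and $X_i$, put $c_i=(X_i,0)$ and $w_i=\exp(-X_i^2/2+X_iH_i/2)$. For each $t\in\{\epsilon,\epsilon^2,\dots,\epsilon^i\}$, level $i$ has

- an *inner* atom at $c_i+(t^2,t)$, of mass $w_i$;
- an *outer* atom at $c_i+d_t$, where $d_t=H_i(-1,2t)$, of mass $w_i\exp(|d_t|^2/2-\sigma H_it^2)$.

Start with $X_0=0$ and $w_0=1$. At stage $i$, first choose

$$
H_i\ge\max(i\epsilon^{-2i-1},\,2X_{i-1}+4).
$$

Then choose $X_i\ge2jH_i^2$ so large that level $i$ has total mass at most $2^{-i}w_{i-1}$. The total mass of $g$ is at most 2. Hence $L$ is bounded and integrable, and every chain is ergodic by Theorem 1. By Theorem 2 it suffices to prove that $\tau_{j+1}=\infty$ and $\tau_j<\infty$. We drop the subscript $i$ from $H$, $X$ and $w$.

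Let $x=c_i+v$ be the mean of inner atoms with labels $t_1,\dots,t_m$, so that $|v|\le1$. Each inner atom of level $i$ contributes between $we^{-2}$ and $w$ to $L(x)$. The outer atom with label $t$ contributes

$$
w\exp\Big[Ht^2\Big\{\frac1m\sum_{l=1}^m\varphi(t_l/t)-\sigma\Big\}-\frac{|v|^2}2\Big],\qquad\varphi(q)=2q-q^2. \tag{16}
$$

Here $\varphi(1)=1$, $0\le\varphi(q)\le2\epsilon$ for $0\le q\le\epsilon$, and $\varphi(q)\le0$ for $q\ge1/\epsilon$. Also $\epsilon Ht^2\ge i$.

*The chain with $j+1$ imputations.* For $i>j$, let $A_i$ be the set of means of $j+1$ distinct inner atoms of level $i$, and take $x\in A_i$. For every $t$, the expression in braces in (16) is at most $1/(j+1)+2\epsilon-\sigma=-\epsilon$. The outer atoms thus contribute at most $iwe^{-i}$ to $L(x)$. The origin and the earlier levels contribute at most

$$
2\exp\{-(X-X_{i-1}-1)^2/2\}\le2we^{-X},
$$

and the later levels at most $2^{-i}w$.

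A draw from $\mu_x$ is therefore an inner atom of level $i$ with probability $1-O(1/i)$, and each such atom has probability at most $e^2/i$. It follows that $K_{j+1}(x,A_i^c)=O(1/i)$ uniformly on $A_i$. Hence $W(1_{A_i})=O(1/i)\,\Psi_{j+1}(A_i)$. Since $\Psi_{j+1}(A_i)$ is positive and tends to zero, (4) fails for every finite $\tau$.

*The chain with $j$ imputations.* Fix $d$. The measure $g_j$ is carried by means of $j$ atoms. Let $x$ be such a mean, and let $i$ be the highest level among its atoms. Only finitely many means have $i$ below a given bound. By Lemma 4, it is enough to show that $\mu_x(|s-x|\le d)\to0$ uniformly as $i\to\infty$.

All atoms have nonnegative first coordinate. The first coordinate of $x$ therefore lies between $(X-H)/j\ge H$ and $X+1$. Earlier atoms have first coordinate at most $H/2$, and later atoms at least $2X+4$. For large $i$, only atoms of level $i$ can be within $d$ of $x$.

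Suppose first that all $j$ atoms are inner atoms of level $i$. Then only inner atoms are within $d$ of $x$, and together they contribute at most $iw$ to $L(x)$. For $t=\max_lt_l$, the expression in braces in (16) is at least $1/j-\sigma=\epsilon$. Thus $L(x)\ge we^{i-1/2}$, and $\mu_x(|s-x|\le d)\le ie^{1/2-i}$.

Otherwise the first coordinate of $x$ is at most $X+1-H/j$, so only outer atoms can be within $d$ of $x$. Let $o=c_i+d_t$ be one of them. We have $|d_t|^2\le2H^2\le X$ and $|o|^2=X^2-2XH+|d_t|^2\le X^2$. Therefore

$$
g(\{o\})\le\exp(-|o|^2/2-XH/2+X).
$$

The atom at the origin gives $L(x)\ge\exp(-|o|^2/2-dX-d^2/2)$. Summing over the outer atoms,

$$
\mu_x(|s-x|\le d)\le i\exp\{-X(H/2-1-d)+d^2/2\}\to0.\qquad\Box
$$

This behavior is ruled out by Ip's contraction condition, which requires $|M(\theta)|\le\lambda|\theta|$ outside a compact set for some $\lambda<1$. For the exact chains in our class a weaker condition suffices, with no assumption on the noise or the sample size.

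**Theorem 4.** *If $|M(\theta)-\theta|\to\infty$ as $|\theta|\to\infty$, then the chain is geometrically ergodic for every $m$.*

**Proof.** Let $\ell=\log L$, so that $|\nabla\ell|\to\infty$. For any $\theta$, the function $x\mapsto\ell(x)-|x-\theta|$ has a maximizer. There $|\nabla\ell|\le1$, so the maximizer lies in a bounded set independent of $\theta$. Hence $\ell(\theta)+|\theta|$ is bounded above, and $Z_m<\infty$ by Theorem 1.

If $\theta\notin U(d,1/2)$, then for $|h|\le1$,

$$
\frac{L(\theta+h)}{L(\theta)}=\int e^{h\cdot(s-\theta)-|h|^2/2}\mu_\theta(ds)>e^{-d-2}.
$$

So $\ell(\theta+h)+(d+2)|h|^2$ attains its minimum over the unit ball at an interior point, where $|\nabla\ell(\theta+h)|\le2(d+2)$. Such $\theta$ form a bounded set, and Lemma 4 applies. $\Box$

Our results concern the speed at which each chain approaches its own stationary distribution, not the Monte Carlo variance of the resulting estimate. The exponent obtained in Theorem 2 is large, and we have not determined its best value. The proof relies on (3) and makes no claim about models with unknown variances.
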